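# Exact Limits for Treatment Effects in Quantile Regression with Dense Gaussian Controls

Claude

*Autonomous unpublished manuscript*

*Abstract:* The theory of Cheng et al. (2022) for the regularized projection score estimator assumes a sparse nuisance coefficient. We determine what can be learned without sparsity when the treatment is bounded and independent of $q$ standard normal controls. The coefficient norms and the mean absolute response are bounded, and the conditional error density is bounded above and below, and Hölder of order $1/2$, at zero. If $n^{1+1/(k+1)}\ll q\ll n^{1+1/k}$, the minimax absolute error converges to a constant $r_k$. This constant is half the largest width of an identified set, defined by moments indexed by trees with at most $k$ edges. If the model contains a normal linear model with a nonzero nuisance coefficient and slack in its bounds, then $r_k$ has exact order $k^{-3/4}$. Uniformly consistent estimation is then possible if and only if $q\le n^{1+o(1)}$.

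*Key words and phrases:* Dense nuisance parameter, high dimension, minimax lower bound, partial identification, quantile regression.

## 1. Introduction

Quantile regression (Koenker and Bassett (1978)) is often used to measure the effect of a few treatment variables $x\in\mathbb R^d$ after adjusting for many controls $z\in\mathbb R^q$. One observes $n$ independent copies of $(y,x,z)$, where

$$y=x'\beta+z'\eta+\varepsilon,\qquad P(\varepsilon\le0\mid x,z)=\tau. \tag{1.1}$$

Cheng et al. (2022) estimate $\beta$ from a quantile score in which $x$ is replaced by its residual $x-H_0z$ from a linear projection on $z$. They prove consistency when $\eta$ and $H_0$ are both sparse, and root-$n$ normality under further conditions. Their error density may depend on $(x,z)$ and need only be Hölder of order $1/2$ at zero. Belloni, Chernozhukov and Kato (2019), Bradic and Kolar (2017), and Giessing and Wang (2023) also assume exact or approximate sparsity of $\eta$.

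In mean regression, sparsity of $\eta$ can be dropped when the projection is known or sparse (Zhu and Bradic (2018); Bradic, Fan and Zhu (2022)). In a randomized experiment, for example, least squares of $y$ on $x$ is root-$n$ consistent for any $q$. We ask how far the consistency theorem of Cheng et al. (2022) extends in this direction. We take the favorable design in which $z$ is standard normal and independent of $x$, so that $H_0=0$ is known.

Under the conditions of Section 3, the limiting minimax error is a step function of $\log q/\log n$. Its jumps can occur only at $q=n^2,n^{3/2},n^{4/3},\ldots$, and we characterize its value between consecutive thresholds. If the model contains a suitable normal linear model, the limiting error at $q=n^{1+a}$ has order $a^{3/4}$ for small $a$. When the distribution depends on $z$ through finitely many directions, we also find the smallest set to which an honest confidence region can converge. Thus $\beta$ is identified for every $q$, but behaves asymptotically like a partially identified parameter.

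The closest earlier results that we know concern explained variance in linear regression. Kong and Valiant (2018) estimate it with U-statistics indexed by paths, and the same sample size thresholds appear in their upper bounds. Verzelen and Gassiat (2018) show that it cannot be estimated consistently when $q\ge n^{1+a}$. In both cases the difficulty comes from an unknown design covariance. With known covariance, the relevant threshold in the linear model is $q\asymp n^2$ (Ingster, Tsybakov and Verzelen (2010)). Here the design is known, and the upper and lower bounds agree in the constant.

Several of our tools are borrowed. Tree-indexed polynomials appear in the analysis of message passing (Bayati, Lelarge and Montanari (2015)). Conditional moments of the covariates given the response underlie Li (1991) and Damian et al. (2024). Posterior overlaps and leave-out expansions are standard in the cavity method; see Barbier et al. (2019). We combine them with a martingale inequality that bounds the Fisher information of the sample by a one-observation quantity.

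Section 2 defines the tree moments and an estimator. Section 3 states the main results, Section 4 gives an explicit example, and Section 5 concludes. The proofs are in the Supplementary Material that follows the conclusion.

## 2. Tree Moment Estimation

Throughout, $z$ has independent standard normal coordinates. We allow any number $D\le\infty$ of them, with square-summable coefficient vectors. The data have $D=q$.

Write $w=(x,y)$. Let $\mathcal G$ consist of the functions $\cos(t'w)$ and $\sin(t'w)$ with rational $t$. By a *tree* we mean a finite tree with a function $g_i\in\mathcal G$ attached to each vertex $i$. For finite $D$, its moment under a law $P$ is

$$\mu_T(P)=E\Big\{\prod_i g_i(w_i)\prod_{\{i,j\}\text{ an edge of }T}z_i'z_j\Big\}, \tag{2.1}$$

where the $(w_i,z_i)$ are independent draws from $P$.

These moments can be computed recursively. If $T$ has a root with function $g$ and rooted branches $T_1,\ldots,T_j$, then

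$$m_T=E\Big\{g(w)\,z\prod_{i=1}^j m_{T_i}'z\Big\},\qquad \mu_T=E\Big\{g(w)\prod_{i=1}^j m_{T_i}'z\Big\}. \tag{2.2}$$

The first equation defines the vectors $m_T$. For $D=\infty$, we take the second as the definition of $\mu_T$.

Trees without edges determine the law of $w$. Trees with one edge add the inner products between values of the inverse regression curve $E(z\mid w)$. If $w$ depends on $z$ through a single standardized index $u$, then $\mu_T=\prod_iE\{g_i(w)u^{\deg(i)}\}$.

Fix $k\ge0$, list the trees with at most $k$ edges as $T^1,T^2,\ldots$, and put

$$\operatorname{dist}_k(\mu,\tilde\mu)=\sum_j2^{-j}\min(1,|\mu_{T^j}-\tilde\mu_{T^j}|).$$

Let $\mathcal P_D$ be the model with $D$ controls, specified in Section 3. The procedure has two steps.

**(S1)** Estimate $\mu_T$ by the U-statistic $\hat\mu_T$ that averages the product in (2.1) over distinct observations. Put $a_n=\{\sup_{P\in\mathcal P_q}E\operatorname{dist}_k(\hat\mu,\mu(P))\}^{1/2}$.

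**(S2)** Report the set
$$\hat\Theta=\{\beta(P):P\in\mathcal P_\infty,\ \operatorname{dist}_k(\hat\mu,\mu(P))\le a_n\}.$$
For a fixed unit vector $c$, estimate $c'\beta$ by the midrange $\hat\theta$ of $\{c'b:b\in\hat\Theta\}$. Take $\hat\theta=0$ if this set is empty.

## 3. Asymptotic Properties

Fix $\tau\in(0,1)$ and positive constants $C_0,C_1,C_2,t_0,f_{\min},f_{\max}$. Let $\mathcal P_D$, assumed nonempty, contain the laws that satisfy (1.1) and the following conditions.

**(C1)** The vector $x$ is independent of $z$. It has a fixed law with bounded support, and $E(xx')$ is invertible.

**(C2)** $\|\beta\|+\|\eta\|\le C_0$ and $E|y|\le C_1$.

**(C3)** Given $(x,z)$, the error has a density on $(-t_0,t_0)$, with $f_{\min}\le f(0\mid x,z)\le f_{\max}$ and $|f(t\mid x,z)-f(0\mid x,z)|\le C_2|t|^{1/2}$.

The vector $x$ may include an intercept. The norm bound and (C3) correspond to Assumptions (A1) and (A4) of Cheng et al. (2022). We require a density only near zero, which makes the model closed. Apart from these conditions, the error law may depend on $(x,z)$ arbitrarily. Appending independent coordinates embeds every $\mathcal P_D$ in $\mathcal P_\infty$.

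Write $P\sim_k\tilde P$ if the two laws have the same moments for all trees with at most $k$ edges. Define

$$\Theta_k(P)=\{\beta(\tilde P):\tilde P\in\mathcal P_\infty,\ \tilde P\sim_kP\},\qquad r_k=\frac12\sup_{P\in\mathcal P_\infty}\ \sup_{b,\tilde b\in\Theta_k(P)}c'(b-\tilde b).$$

Neither definition involves $n$ or $q$. The minimax error, over all estimators, is

$$\mathcal R_{n,q}=\inf_{\tilde\theta}\sup_{P\in\mathcal P_q}E|\tilde\theta-c'\beta(P)|.$$

**Theorem 1.** *Assume (C1)–(C3), and fix $k\ge0$.*

*(i) If $q^k=o(n^{k+1})$, then $\limsup_n\sup_{P\in\mathcal P_q}E|\hat\theta-c'\beta(P)|\le r_k$.*

*(ii) If $n^{k+2}=o(q^{k+1})$, then $\liminf_n\mathcal R_{n,q}\ge r_k$.*

*If both conditions hold, then $\mathcal R_{n,q}\to r_k$.*

The sets $\Theta_k$ also describe individual distributions. Let $\Pi\in\mathcal P_D$ be a law of $(w,u)$ with $D$ finite, and let $\Gamma$ be a $q\times D$ matrix with orthonormal columns. Define $\Pi^\Gamma\in\mathcal P_q$ by drawing $z\sim N(0,I_q)$ and then $w$ from $\Pi(\cdot\mid u=\Gamma'z)$. It has the same $\beta$ and the same tree moments as $\Pi$.

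**Theorem 2.** *Assume (C1)–(C3). Fix $k\ge0$ and $\Pi\in\mathcal P_D$, with $D$ finite and $q\ge D$.*

*(i) If $q^k=o(n^{k+1})$, then $\inf_{P\in\mathcal P_q}P\{\beta(P)\in\hat\Theta\}\to1$. Under $\Pi^\Gamma$, the Hausdorff distance between $\hat\Theta$ and $\Theta_k(\Pi)$ tends to zero in probability, uniformly in $\Gamma$.*

*(ii) Let $n^{k+2}=o(q^{k+1})$, and let $\tilde\Theta$ be any confidence set with asymptotic coverage at least $1-\alpha_0$, uniformly over $\mathcal P_q$. Draw $\Gamma$ uniformly and then draw the sample from $\Pi^\Gamma$. For every $b\in\Theta_k(\Pi)$,*
$$\liminf_nP(b\in\tilde\Theta)\ge1-\alpha_0.$$

To find the size of these sets, consider the normal linear model

$$y=x'\beta_0+\lambda u+\sigma\{\xi-\Phi^{-1}(\tau)\}, \tag{3.1}$$

where $x,u,\xi$ are independent and $u,\xi$ are standard normal. The lower bound uses one more condition.

**(C4)** A law $\Pi$ of the form (3.1), with $\lambda>0$, belongs to $\mathcal P_1$. It still belongs after $C_0,C_2,f_{\max}$ are slightly decreased and $f_{\min}$ is slightly increased.

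**Theorem 3.** *Under (C1)–(C3), there is a constant $C$ such that every $\Theta_k(P)$ has diameter at most $Ck^{-3/4}$, for all $k\ge1$. If (C4) also holds, then $\Theta_k(\Pi)$ contains the ball of radius $c_0k^{-3/4}$ around $\beta_0$, with $c_0>0$ independent of $k$. In that case, $r_k\asymp k^{-3/4}$.*

**Corollary 1.** *Assume (C1)–(C4). If $q=\lfloor n^{1+a}\rfloor$ with fixed $0<a\le1/2$, every limit point of $\mathcal R_{n,q}$ lies between $c_0a^{3/4}$ and $Ca^{3/4}$, for positive constants independent of $a$. For a general sequence $q$, we have $\mathcal R_{n,q}\to0$ if and only if $\limsup_n\log q/\log n\le1$.*

Because $r_k$ is positive and decreases to zero, infinitely many of the thresholds are actual jumps.

In the laws that give the lower bound of Theorem 3, $f(0\mid x,z)$ depends on $x$ alone. They therefore satisfy $E\{f(0\mid x,z)(x-H_0z)z'\}=0$, the population orthogonality behind Assumption (A5) of Cheng et al. (2022). Imposing that orthogonality does not restore consistency.

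## 4. A Randomized Trial with Normal Outcomes

Let $\tau=1/2$ and $x=(1,x_1)'$, where $x_1$ is a fair Bernoulli treatment. Let $\Pi\in\mathcal P_1$ have the form (3.1) with $\lambda\ge0$. Put $\omega^2=\lambda^2+\sigma^2$ and $\zeta=\Phi^{-1}(3/4)$, and define

$$\mathcal B(r)=\{b:|x'(b-\beta_0)|\le r\text{ for both values of }x\}.$$

**Theorem 4.** *In this setting, suppose that $C_0\ge\|\beta_0\|+3\omega$. There is a constant $C$, depending only on $\omega$ and $f_{\min}$, such that*
$$\mathcal B(\omega\zeta-Ct_0)\subseteq\Theta_0(\Pi)\subseteq\mathcal B(\omega\zeta).$$
*If $\lambda=0$, then $\Theta_k(\Pi)=\{\beta_0\}$ for every $k\ge1$.*

When $q\gg n^2$, the intercept of each arm can therefore be located only between the quartiles of that arm, up to $O(t_0)$. The limiting interval for the treatment coefficient has half-length $2\zeta\omega+O(t_0)$, where $2\zeta\approx1.349$. This holds even when the controls are pure noise. In that case, the interval shrinks to a point as soon as $q\ll n^2$.

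The proof adapts the quantile matching used to characterize distributions of posterior quantiles (Yang and Zentefis (2024); Kolotilin and Wolitzky (2024)).

## 5. Conclusion

Under (C1)–(C4), consistency survives without sparsity up to $q=n^{1+o(1)}$ and no further. Beyond that range and away from the thresholds, tree moments give the exact limiting error.

The lower bounds apply to any larger model. By using only $s$ controls, they also apply to $s$-sparse coefficients, with $q$ replaced by $s$. The upper bounds use the known Gaussian design, and we make no claim that (S2) can be computed efficiently. We have not found a closed form for $r_k$, shown that every threshold is a jump, or determined the limit when $q\asymp n^{1+1/k}$.

## Supplementary Material

The positive constants $C$ and $c_0$ may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and put $\bar k=\lceil k/2\rceil$. For Wiener chaos and hypercontractivity, see Janson (1997).

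### S1. Properties of tree moments

The error laws allowed by (1.1) and (C3) form a convex, weakly closed set. By separation and second countability, this set is an intersection of countably many half-spaces $\{F:\int\varphi\,dF\le0\}$, with $\varphi$ bounded and continuous. The conditions on $\varepsilon$ thus say that $E\{g(x,z)\varphi(\varepsilon)\}\le0$ for these $\varphi$ and all bounded continuous $g\ge0$. Hence they pass to weak limits. They also remain true when $z$ is replaced by its coordinates along an orthonormal system whose closed span contains $\eta$.

The Bessel and Hölder inequalities give $\|m_T\|\le C_T$, uniformly in $P$. If $T\vee\tilde T$ is formed by joining two roots with an edge, then (2.2) gives

$$m_T'm_{\tilde T}=\mu_{T\vee\tilde T}. \tag{S.1}$$

In particular, $\mu_T$ does not depend on the root.

Let $V_j$ be the closed span of the $m_T$ over rooted trees with at most $j$ vertices, and let $V_0=\{0\}$. A *polynomial of level at most $j$* is a finite sum of terms $g(w)\prod_ie_i'z$, where $g$ is bounded and measurable, $e_i\in V_{j_i}$, and $\sum_ij_i\le j$.

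**Lemma 1.** *(i) If $F$ is a polynomial of level at most $j$, then $E(zF)\in V_{j+1}$.*

*(ii) If $P\sim_k\tilde P$, then $m_T(P)\mapsto m_T(\tilde P)$ extends to an isometry that maps $V_j(P)$ onto $V_j(\tilde P)$ for all $j\le\bar k$. Under this identification, a polynomial of level at most $k$, with all $e_i\in V_{\bar k}$, has the same mean under both laws.*

*Proof.* Joining two trees with at most $\bar k$ vertices gives at most $2\bar k-1\le k$ edges. The isometry therefore follows from (S.1). The other claims hold by (2.2) when $g\in\mathcal G$ and each $e_i$ is some $m_T$. They extend to all $e_i$ by multilinearity and continuity. They then extend to all bounded $g$, because $\mathcal G$ determines finite signed measures. ∎

**Lemma 2.** *Every sequence in $\mathcal P_\infty$ has a subsequence along which, after changes of orthonormal coordinates, $\beta$, $\eta$, and all $m_T$ and $\mu_T$ converge to those of a law in $\mathcal P_\infty$.*

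*Proof.* List $\eta$ and the countably many $m_T$ in a fixed order. By Gram–Schmidt, choose an infinite orthonormal system such that the $j$th listed vector lies in the span of its first $j$ elements. Keep only these coordinates, which leaves (2.2) unchanged.

By (C2) and diagonal selection, there is a subsequence along which $(w,z)$ converges weakly in the product topology, and $\beta$ and all listed vectors converge. The limit law belongs to $\mathcal P_\infty$. Each coordinate of (2.2) is the mean of a bounded continuous function times a polynomial in finitely many normal variables. It passes to the limit by uniform integrability. ∎

**Lemma 3.** *Let $P_0\sim_kP_1$ in $\mathcal P_\infty$. There are a finite $D$, levels $\ell_1,\ldots,\ell_D\in\{1,\ldots,\bar k+1\}$, and laws $\Pi_0,\Pi_1\in\mathcal P_D$ of $(w,u)$, with the same law of $w$ and $\beta(\Pi_i)=\beta(P_i)$, such that*

$$\Pi_i(u_au^\alpha\mid w)=0\quad\text{if }\ell(\alpha)<\ell_a-1, \tag{S.2}$$

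$$\Pi_0(u^\alpha\mid w)=\Pi_1(u^\alpha\mid w)\quad\text{if }\ell(\alpha)\le k. \tag{S.3}$$

*Here $\alpha$ is a multi-index, $\ell(\alpha)=\sum_a\alpha_a\ell_a$, and $\Pi_i(\cdot\mid w)$ denotes conditional expectation. If $P_0$ is finite-dimensional, $\Pi_0$ can be taken to be $P_0$, up to rotation and added independent coordinates.*

*Proof.* Identify the spaces $V_{\bar k}$ of the two laws by Lemma 1. For each $j\le\bar k$, choose a finite orthonormal system in $V_j\ominus V_{j-1}$ whose span contains the corresponding components of both vectors $\eta$. Give its elements level $j$.

In each of the two spaces $V_{\bar k}^\perp$, choose a finite orthonormal system whose span contains the remaining component of $\eta$. Take these two systems of equal size, appending independent coordinates if needed, and give them level $\bar k+1$. Let $u$ be the coordinates along all the chosen systems. If $P_0$ is finite-dimensional, choose the systems to span its original space.

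Lemma 1(i) gives (S.2). Lemma 1(ii) gives (S.3) when all factors have level at most $\bar k$. If one factor has level $\bar k+1$, the others have total level at most $k-\bar k-1<\bar k$. Both sides of (S.3) then vanish by (S.2). ∎

### S2. Laws that cannot be distinguished

**Proposition 1.** *Let $\Pi_0,\Pi_1$ be as in Lemma 3, and let $\Gamma$ be uniform. If $n^{k+2}=o(q^{k+1})$, the total variation distance between $\int(\Pi_0^\Gamma)^{\otimes n}d\Gamma$ and $\int(\Pi_1^\Gamma)^{\otimes n}d\Gamma$ tends to zero.*

*Proof.* Put $\varrho=n/q$ and $\bar\varrho=\varrho+q^{-1/2}$. The hypothesis is $n\varrho^{k+1}\to0$.

For $t\in(0,1)$, draw $\Gamma$, the $z_i$, and Bernoulli($t$) variables $B_i$ independently. Put $u_i=\Gamma'z_i$, and draw $w_i$ from $\Pi_{B_i}(\cdot\mid u_i)$. Write $\Pi_t=(1-t)\Pi_0+t\Pi_1$ and $\mathcal D_N=(w_i,z_i)_{i\le N}$. All order bounds below are uniform in $t$ and $N\le2n$.

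*Step 1: Reduction to one observation.* Define

$$s_i=\frac{B_i-t}{t(1-t)},\quad S_N=E\Big(\sum_{i\le N}s_i\,\Big|\,\mathcal D_N\Big),\quad I_N=ES_N^2,\quad\delta_N=E\{E(s_N\mid\mathcal D_N)^2\}.$$

The variable $s_N$ is centered and independent of $\mathcal D_{N-1}$, so $S_N$ is a martingale. Exchangeability and the Cauchy–Schwarz inequality give

$$I_N=NE(s_NS_N)=NE\{s_N(S_N-S_{N-1})\}\le N\delta_N^{1/2}(I_N-I_{N-1})^{1/2}.$$

If $I_n>0$, it follows that $I_{N-1}^{-1}-I_N^{-1}\ge(N^2\delta_N)^{-1}$ for $N>n$. Summing over $n<N\le2n$ gives

$$I_n\le4n\max_{N\le2n}\delta_N. \tag{S.4}$$

For any event determined by $\mathcal D_n$, the derivative of its probability in $t$ is at most $I_n^{1/2}$ in absolute value. Since $\int_0^1\{t(1-t)\}^{-1/2}dt<\infty$, it suffices to prove $t(1-t)\delta_N=o(1/n)$.

*Step 2: A first overlap bound.* Let $\tilde\Gamma$ be a conditionally independent copy of $\Gamma$ given $\mathcal D_N$, and put $Q=\Gamma'\tilde\Gamma$. Let $Z$ have rows $z_1',\ldots,z_N'$, and let $M$ be the projection onto its row space.

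The $w_i$ depend on $\Gamma$ only through $Z\Gamma$. Thus $(I-M)\Gamma=U(I-\Gamma'M\Gamma)^{1/2}$, where, given $\mathcal D_N$ and $M\Gamma$, the matrix $U$ is a uniform $D$-frame in the null space of $Z$. Define $\tilde U$ likewise. In operator norm,

$$\|Q-\Gamma'M\tilde\Gamma\|\le\|U'\tilde U\|,\qquad 1-\|Q\|^2\ge(1-\|M\Gamma\|^2)(1-\|U'\tilde U\|^2). \tag{S.5}$$

The second inequality holds because the columns of $\tilde\Gamma$ lie in the sum of the ranges of $M$ and $\tilde U$.

Each of $\Gamma$ and $\tilde\Gamma$ is marginally independent of $Z$. In every fixed $L^p$, therefore, $\|M\Gamma\|^2$ and $\|M\tilde\Gamma\|^2$ are $O(\varrho)$, and $\|U'\tilde U\|=O(q^{-1/2})$.

The last two factors in (S.5) are bounded below by $\det(I-\Gamma'M\Gamma)$ and $\det(I-U'\tilde U\tilde U'U)$. Each determinant has Wilks' distribution. It is a product of $D$ independent beta variables with first parameter at least $q/4$ and second parameter at most $n$, so its fixed negative moments are bounded. Hence, for every fixed $p$,

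$$E\|Q\|^p=O(\bar\varrho^p),\qquad E(1-\|Q\|)^{-p}=O(1). \tag{S.6}$$

*Step 3: Adding a fixed number of observations.* Consider $m$ new observations $(\mathbf w,\mathbf z,\mathbf u)$. Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^{mD}$, and put $c_\alpha=E\{h_\alpha(\mathbf u)\mid\mathcal D_N,\mathbf z\}$. Write $|\alpha|_a$ for the total degree in coordinate $a$ over the $m$ observations. Then

$$E(c_\alpha^2\mid\mathcal D_N)\le E(\|Q\|^{|\alpha|}\mid\mathcal D_N),\qquad Ec_\alpha^2\le|\alpha|!\,E\prod_aQ_{aa}^{|\alpha|_a}. \tag{S.7}$$

For the first bound, write $c_\alpha^2$ using $\Gamma$ and $\tilde\Gamma$. The cross-covariance on the chaos of order $|\alpha|$ is a restriction of $(I_m\otimes Q)^{\otimes|\alpha|}$. For the second, the chaos kernel of $c_\alpha$ is, up to normalization, the symmetrized posterior mean of a tensor product of columns of $I_m\otimes\Gamma$. Symmetrization does not increase its norm.

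The number of indices of degree $j$ is polynomial in $j$. Thus (S.6) and (S.7) give, for fixed $p$ and $J$,

$$\sum_{|\alpha|\ge J}(1+|\alpha|)^pEc_\alpha^2=O(\bar\varrho^J). \tag{S.8}$$

Given $(\mathcal D_N,\mathbf z)$, the law of $\mathbf u$ is compactly supported and has square-summable Hermite coefficients. Its density relative to the standard normal law is therefore $\Lambda=\sum_\alpha c_\alpha h_\alpha$.

For $r\in[0,1]$, put $A_r=\Pi_r^{\otimes m}(\Lambda\mid\mathbf w)$. Let $P_*$ and $E_*$ refer to drawing $\mathbf w$ from its marginal law, independently of $(\mathcal D_N,\mathbf z)$. By Bayes' formula, the actual law of the data has density $A_t$ relative to $P_*$. The posterior mean of a function $Y(\mathbf u)$ is $\Pi_t^{\otimes m}(Y\Lambda\mid\mathbf w)/A_t$.

For every fixed $J$, uniformly in $r$,

$$P_*(A_r<1/2)=O(\bar\varrho^J). \tag{S.9}$$

Indeed, the terms of $A_r-1$ with $|\alpha|\ge J$ have a sum with second moment $O(\bar\varrho^J)$. Each of the finitely many other coefficients $c_\alpha$ is a polynomial in $\mathbf z$. By conditional hypercontractivity and (S.7), it is $O(\bar\varrho^{1/2})$ in every $L^p$. Markov's inequality gives (S.9).

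*Step 4: Sharper overlap bounds.* We prove by induction on $j\ge1$ that, for every $a$ and every fixed $p$,

$$\|Q_{aa}\|_p=O(\varrho^{\ell_a\wedge j}+q^{-1/2}). \tag{S.10}$$

The case $j=1$ is (S.6). Assume (S.10), fix $a$ and an even $p$, and put $\vartheta=\varrho^{(\ell_a-1)\wedge j}+q^{-1/2}$.

Let $Y=u_{i_1a}\cdots u_{i_pa}$, and suppose that exactly $m_1$ observations occur once in this product. Treat all observations occurring in $Y$ as new in Step 3. The conditional mean $\Pi_t^{\otimes m}(Yh_\alpha\mid\mathbf w)$ factors over observations. By (S.2), it vanishes unless $\alpha$ has level at least $\ell_a-1$ in each observation that occurs once. Call the set of these indices $\mathcal A$. For each fixed $\alpha\in\mathcal A$, (S.7), (S.10), and Hölder's inequality give $Ec_\alpha^2=O(\vartheta^{m_1})$.

Split according to whether $A_t\ge1/2$. Jensen's inequality and the recurrence $uh_i=\sqrt{i+1}\,h_{i+1}+\sqrt i\,h_{i-1}$ give

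$$E\{E(Y\mid\mathcal D_N)^2\}\le C\sum_{\alpha\in\mathcal A}(1+|\alpha|)^pEc_\alpha^2+C\,P_*(A_t<1/2)^{1/2}=O(\vartheta^{m_1}).$$

Here we used (S.8) and (S.9) with $J$ large.

There are $O(n^{m_1+(p-m_1)/2})$ index tuples of this type. If $\gamma_a$ is the $a$th column of $\Gamma$, it follows that

$$E\big\|E\{(Z\gamma_a)^{\otimes p}\mid\mathcal D_N\}\big\|^2=O\{(n\vartheta+\sqrt n)^p\}.$$

The smallest singular value of $Z$ is below $\sqrt q-\sqrt N-r$ with probability at most $e^{-r^2/2}$ (Davidson and Szarek (2001)). So the pseudoinverse satisfies $\|Z^+\|^2\le4/q$, except with probability $e^{-c_0q}$. Since $M=Z^+Z$,

$$E(\gamma_a'M\tilde\gamma_a)^p=E\big\|E\{(M\gamma_a)^{\otimes p}\mid\mathcal D_N\}\big\|^2=O\{(\varrho\vartheta+\sqrt n/q)^p+e^{-c_0q}\}.$$

Together with (S.5), this proves (S.10) for $j+1$. We conclude that $\|Q_{aa}\|_p=O(\varrho^{\ell_a}+q^{-1/2})$.

*Step 5: Bounding $\delta_N$.* Apply Step 3 with the last observation as the only new one. Then $E(s_N\mid\mathcal D_N)=(A_1-A_0)/A_t$. Since $A_t\ge t(1-t)(A_0+A_1)$,

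$$t(1-t)\delta_N\le E_*(A_1-A_0)^2+P_*(A_{1/2}<1/2).$$

The first term is at most $4\sum Ec_\alpha^2$, where the sum is over indices with $\Pi_0(h_\alpha\mid w)\ne\Pi_1(h_\alpha\mid w)$. By (S.3), these indices have $\ell(\alpha)\ge k+1$.

They also satisfy $\ell(\alpha)-\ell_a\ge k/2$ whenever $\alpha_a\ge1$. This is immediate if $\ell_a\le\bar k$. If $\ell_a=\bar k+1$ and $\ell(\alpha)-\ell_a<\bar k$, then $\alpha_a=1$, and both conditional means vanish by (S.2).

Now expand $\prod_a(\varrho^{\ell_a}+q^{-1/2})^{\alpha_a}$, and group the terms according to whether $q^{-1/2}$ occurs zero times, once, or more often. Using (S.8) and (S.9) with $J=k+2$, we obtain

$$n\,t(1-t)\delta_N=O\{n(\varrho^{k+1}+\varrho^{k/2}q^{-1/2}+q^{-1})\}=O\{n\varrho^{k+1}+(n\varrho^{k+1})^{1/2}+\varrho\}.$$

This tends to zero. ∎

### S3. Proofs of Theorems 1 and 2

We first bound the variance of $\hat\mu_T$. Condition the product in (2.1) on the observations at a nonempty vertex set $S$, and root $T$ in $S$. The conditional mean is obtained from (2.2) by omitting the expectations at the vertices of $S$.

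Distinct branches give independent random vectors, and $z'v\sim N(0,\|v\|^2)$ for fixed $v$. Thus a nonroot vertex multiplies the product of the mean squared norms of its branches by at most $Cq$ if it is in $S$, and by at most $C$ otherwise. The root contributes at most $C$. The conditional mean therefore has second moment at most $C_Tq^{|S|-1}$. Hoeffding's variance formula gives, for a tree with at most $k$ edges,

$$\operatorname{Var}(\hat\mu_T)\le C_T\sum_{j=1}^{k+1}\frac{q^{j-1}}{n^j}.$$

If $q^k=o(n^{k+1})$, then $a_n\to0$. By Markov's inequality, $\operatorname{dist}_k(\hat\mu,\mu(P))\le a_n$ with probability at least $1-a_n$. On this event,

$$\Theta_k(P)\subseteq\hat\Theta\subseteq\{\beta(\tilde P):\tilde P\in\mathcal P_\infty,\ \operatorname{dist}_k(\mu(\tilde P),\mu(P))\le2a_n\}.$$

For $P=\Pi^\Gamma$, the last set shrinks to $\Theta_k(\Pi)$ by Lemma 2. This proves Theorem 2(i).

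Any two laws retained in (S2) are within distance $2a_n$. Applying Lemma 2 to pairs shows that $c'\hat\Theta$ has width at most $2r_k+o(1)$, whatever the data. Since $\hat\theta$ and $\beta$ are bounded, Theorem 1(i) follows.

For the lower bounds, take $P_0\sim_kP_1$, and apply Lemma 3 and Proposition 1. Under the two mixtures, the absolute errors of any estimator have means that sum to at least $\{1-o(1)\}|c'\beta(P_0)-c'\beta(P_1)|$. Taking the supremum over pairs proves Theorem 1(ii).

For Theorem 2(ii), take $P_0=\Pi$ and $\beta(P_1)=b$. The event $\{b\in\tilde\Theta\}$ has probability at least $1-\alpha_0-o(1)$ under the second mixture, and hence under the first. ∎

### S4. Proof of the upper bound in Theorem 3

We smooth the score by convolution, as in Fernandes, Guerre and Horta (2021). Let $K$ be the density proportional to $\{\sin(t/4)/t\}^4$. It has a finite variance, and its Fourier transform $\hat K$ vanishes outside $[-1,1]$. Put $K_\nu=K(\cdot/\nu)/\nu$, and let $\psi_\nu$ be the convolution of $\tau-I(\cdot<0)$ with $K_\nu$.

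Write $X=(x,z)$. Condition (C3) gives, for all $t$ and $\nu>0$,

$$\big|E\{\psi_\nu(\varepsilon+t)\mid X\}-f(0\mid X)t\big|\le C(|t|^{3/2}+\nu^{3/2}). \tag{S.11}$$

Let $\eta_j$ be the projection of $\eta$ on $V_j$. Put $\Delta_j=\|\eta-\eta_j\|$ and $\bar\Delta_j=\sup_{\mathcal P_\infty}\Delta_j$. The main task is to prove $\bar\Delta_j=O(j^{-3/4})$.

*Step 1: $\bar\Delta_j\to0$.* Let $V$ be the closed span of all the $V_j$, and let $z_V$ denote the coordinates along it. For $v\in V$ and $e\perp V$, Lemma 1 gives $E\{g(w)(v'z)^je'z\}=0$ for every $j$. Summing the exponential series shows that $E(e'z\mid w,z_V)=0$.

By Jensen's inequality, projecting $\eta$ on $V$ does not increase the expected check loss. By (C1) and (C3), that loss has a unique minimizer. Hence $\eta\in V$.

If $\bar\Delta_j$ did not tend to zero, Lemma 2 would produce a law whose $\eta$ is bounded away from all finite linear combinations of its $m_T$. This contradicts $\eta\in V$.

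*Step 2: An approximate inverse.* Put $\mathcal J=E\{f(0\mid X)XX'\}$ and $\bar V_j=\mathbb R^d\oplus V_j$. We claim that there are an operator $\mathcal M$ and a constant $L_0$, the latter independent of $P$, such that

$$\|\mathcal M\|\le C,\qquad\|I-\mathcal M\mathcal J\|\le1/20,\qquad\mathcal M\bar V_i\subseteq\bar V_{i+L_0}\ \text{ for all }i. \tag{S.12}$$

For $\nu\le1$, the operator $E\{K_\nu(\varepsilon)XX'\}$ is within $C\nu^{1/2}$ of $\mathcal J$. Also, $\|E(YXX')\|\le C\|Y\|_2$ for every scalar variable $Y$. Replacing $\varepsilon$ by $y-x'\beta-z'\eta_j$ thus costs at most $C\nu^{-2}\bar\Delta_j$.

Next replace $K_\nu$ by its Taylor polynomial of degree $m$ in $z'\eta_j$. Since $\sup|K_\nu^{(i)}|\le C\nu^{-i-1}$, the $L^2$ error tends to zero as $m\to\infty$, uniformly in $P$. Choosing $\nu$, $j$, and $m$ in that order gives an operator $\mathcal J_0$ as close to $\mathcal J$ as we wish. By Lemma 1, it maps $\bar V_i$ into $\bar V_{i+mj+1}$.

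The spectrum of $\mathcal J$ lies in a fixed compact interval of $(0,\infty)$. Choose a polynomial $\pi$ with $|1-t\pi(t)|\le1/40$ on that interval. Then $\mathcal M=\pi(\mathcal J_0)$ satisfies (S.12) when $\mathcal J_0$ is close enough to $\mathcal J$.

*Step 3: Polynomial approximation.* Write $z'\eta_j=\sum_{l\le j}\lambda_lu_l$, where $\lambda_l=\|\eta_l-\eta_{l-1}\|$ and the $u_l$ are independent standard normal variables. Put $v_p=\sum_{l\le j}l^p\lambda_l^2$. We claim that, if $\nu^2\ge v_1/j$, there is a polynomial $F$ of level at most $5j$ in the $u_l$ with

$$\|\psi_\nu(y-x'\beta-z'\eta_j)-F\|_2\le\{v_2/(\nu j)^2\}^2. \tag{S.13}$$

The squared moduli of the Hermite coefficients of $\exp(-itz'\eta_j)$ are the probabilities of independent Poisson variables $N_l$ with means $t^2\lambda_l^2$. The corresponding level is $N=\sum_llN_l$. For $t\le1/\nu$, it has mean at most $j$, variance $t^2v_2$, and jumps at most $j$. Bennett's inequality gives

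$$P(N>EN+r)\le\{e\operatorname{Var}(N)/(jr)\}^{r/j}.$$

With $r=4j$, the part of the expansion above level $5j$ has $L^2$ norm at most $(t^2v_2/j^2)^2$. Now insert this bound in

$$\psi_\nu(s)=\tau-\frac12+\frac1\pi\int_0^{1/\nu}\hat K(\nu t)\frac{\sin(ts)}t\,dt.$$

Minkowski's inequality gives (S.13). The coefficients of $F$ are Hermite coefficients of a bounded function, so they are bounded in $w$. The argument uses only the normal marginal law of the $u_l$, whatever their joint law with $w$.

*Step 4: Decay of $\Delta_j$.* Put $\delta=(0,\eta-\eta_j)$. By (S.11), the vector $E\{X\psi_\nu(\varepsilon+X'\delta)\}$ is within $C(\Delta_j^{3/2}+\nu^{3/2})$ of $\mathcal J\delta$. By (S.13) and Lemma 1, it is within $C\{v_2/(\nu j)^2\}^2$ of $\bar V_{5j+1}$.

Apply $\mathcal M$, and use Step 1 to absorb the term $C\Delta_j^{3/2}$. There is a constant $j_0\ge6$ such that, for $j\ge j_0$ and $\nu^2\ge v_1/j$,

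$$\Delta_{6j}\le\frac{\Delta_j}{14}+C\nu^{3/2}+C\{v_2/(\nu j)^2\}^2. \tag{S.14}$$

Choose $\kappa$ small and then $A$ large, as specified below. Because $\bar\Delta_l\to0$, we can then choose $L\ge j_0$ so large that

$$\sum_{l\ge0}\min\{\bar\Delta_l^2,(L/l)^{3/2}\}\le\kappa L,\qquad\bar\Delta_l\le(L/l)^{3/4}\quad(1\le l\le7AL).$$

We show by induction that $\Delta_l\le(L/l)^{3/4}$ for all $l$. For $l>7AL$, take $j=\lfloor l/6\rfloor\ge l/7$. The induction hypothesis gives

$$v_1\le\sum_{i<j}\Delta_i^2\le\kappa L,\qquad v_2\le\sum_{i<j}(2i+1)\Delta_i^2\le CL^{3/2}j^{1/2}.$$

With $\nu^2=\kappa L/j$, the right side of (S.14) is at most

$$(L/j)^{3/4}\big(1/14+C\kappa^{3/4}+C\kappa^{-2}A^{-1/4}\big).$$

We choose $\kappa$ and $A$ so that the last factor is at most $1/7$. Then $\Delta_l\le\Delta_{6j}\le(L/l)^{3/4}$.

*Step 5: Comparing two laws.* Let $P\sim_k\tilde P$. By (C2), we may assume that $k$ is large. Take $j=\lfloor k/6\rfloor$ and $\nu^2=\kappa L/j$, and identify the two spaces $V_j$. Put

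$$Y=x'(\tilde\beta-\beta)+z'(\tilde\eta_j-\eta_j),\qquad\Psi=\psi_\nu(y-x'\beta-z'\eta_j).$$

The error in (S.13) is $O(1/j)$ under both laws. The product $YF$ has level at most $6j\le k$. Lemma 1(ii), (S.11), and Step 4 therefore give

$$|\tilde E(Y\Psi)|\le|E(Y\Psi)|+Cj^{-1}\|Y\|_2\le Cj^{-3/4}\|Y\|_2.$$

Under $\tilde P$, we have $\Psi=\psi_\nu(\tilde\varepsilon+\tilde Y)$, where $\tilde Y=Y+z'(\tilde\eta-\tilde\eta_j)$. The function $G(t)=\tilde E\{\psi_\nu(\tilde\varepsilon+t)\mid X\}$ is bounded and nondecreasing. By (S.11),

$$tG(t)\ge c_0\min(t^2,|t|)-C|t|\nu^{3/2},\qquad|G(t)|\le C(|t|+\nu^{3/2}).$$

By (C1) and (C2), $\|\tilde Y\|_2$ is bounded and $\|\tilde Y\|_4\le C\|\tilde Y\|_2$. The Paley–Zygmund inequality now yields

$$\tilde E(Y\Psi)\ge c_0\|\tilde Y\|_2^2-Cj^{-3/4}(\|\tilde Y\|_2+j^{-3/4}).$$

Since $\|Y\|_2\le\|\tilde Y\|_2$, the two bounds imply $\|\tilde Y\|_2\le Cj^{-3/4}$. Hence $\|\tilde\beta-\beta\|\le Ck^{-3/4}$. ∎

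### S5. Proofs of the lower bound in Theorem 3 and of Corollary 1

Let $\|b-\beta_0\|\le c_0k^{-3/4}$, with $c_0\le1$ to be chosen. We construct a law in $\mathcal P_1$ with coefficients $(b,\lambda)$ that has the same law of $w$ as $\Pi$, and the same $E(u^j\mid w)$ for $j\le k$. Tree moments factor over vertices when $D=1$, so this proves $b\in\Theta_k(\Pi)$.

Work conditionally on $x$, and write $\phi_\sigma$ for the $N(0,\sigma^2)$ density. Put

$$s=y-x'\beta_0+\sigma\Phi^{-1}(\tau),\qquad a=\sigma\Phi^{-1}(\tau)+x'(b-\beta_0),\qquad\delta=\tau-\Phi(a/\sigma).$$

The new error is $t=s-\lambda u-a$, and $|\delta|\le C\|b-\beta_0\|$. With $\omega^2=\lambda^2+\sigma^2$ and $\bar u=u-\lambda s/\omega^2$, the joint density under $\Pi$ is

$$p(s,u)=\phi(u)\phi_\sigma(t+a)=\phi_\omega(s)\phi_{\sigma/\omega}(\bar u).$$

We replace it by $\tilde p=p+\delta\,\partial_s(G_0-G_1)$. The main term is

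$$G_0(s,u)=\phi(u)\chi(t),\qquad\chi(t)=e^{-t^2/\sigma^2}\cos(\Omega t),\qquad\Omega=B\sqrt k,$$

where $B\ge1$ is a large constant. The term $G_1$ will remove the low moments of $G_0$ in $u$.

Let $R=R_0\sqrt k$, for a constant $R_0\ge1$, and put $M_j(s)=\int(\bar u/R)^jG_0(s,u)\,du$. Set $\omega_1^2=\lambda^2+\sigma^2/2$ and $v=\sigma^2/(2\omega_1^2)$. Completing the square gives

$$M_j(s)=\sqrt v\,e^{-(s-a)^2/(2\omega_1^2)-v\lambda^2\Omega^2/2}\operatorname{Re}\Big[e^{iv\Omega(s-a)}E\Big\{\frac{m(s)-iv\lambda\Omega+\sqrt v\,\xi}{R}\Big\}^j\Big],$$

where $m(s)=\lambda(s-a)/\omega_1^2-\lambda s/\omega^2$ and $\xi$ is standard normal.

For $j\le k$, the expectation has modulus at most $\{C(1+B+|s|/\sqrt k)\}^k$. Two derivatives in $s$ cost at most a further factor $Ck^2(1+B+|s|/\sqrt k)^2$. We have $(1+|s|/\sqrt k)^{k+2}\le e^{3|s|\sqrt k}$ and $\omega_1<\omega$. Therefore

$$\max_{j\le k,\ l\le2}|M_j^{(l)}(s)|\le\{C(1+B)^3e^{-v\lambda^2B^2/2}\}^k\phi_\omega(s), \tag{S.15}$$

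where $C$ does not depend on $B$ or $k$.

Let $p_l$ be the orthonormal polynomials on $[1,2]$ for the weight $\varpi(r)=(r-1)^3(2-r)^3$. Write $p_{lj}$ for the coefficient of $r^j$ in $p_l$. The three-term recurrence for Jacobi polynomials gives $|p_{lj}|\le C^{l+1}$. Define $\varphi_j^+=\varpi\sum_{l\le k}p_{lj}p_l$, extended by zero, and $\varphi_j^-(r)=(-1)^j\varphi_j^+(-r)$. For $i,j\le k$, these functions satisfy $\int r^i\varphi_j^\pm(r)\,dr=I(i=j)$. They and their first two derivatives are bounded by $C^k$.

Take a smooth function $\vartheta$ that equals zero on $(-\infty,-1]$ and one on $[1,\infty)$. Define

$$G_1(s,u)=\frac1R\sum_{j=0}^kM_j(s)\big[\vartheta(s)\varphi_j^-(\bar u/R)+\{1-\vartheta(s)\}\varphi_j^+(\bar u/R)\big].$$

Then $\int u^j(G_0-G_1)\,du=0$ for every $s$ and $0\le j\le k$. So $\tilde p$ preserves the law of $w$ and the required conditional moments.

On the line $t=0$, we have $\bar u=(1/\lambda-\lambda/\omega^2)s-a/\lambda$, which increases with $s$. For large enough $R_0$, therefore, $G_1$ vanishes near this line. On the support of $G_1$, we have $p\ge e^{-Ck}\phi_\omega(s)$. By (S.15), we can fix $B$, independently of $k$, so that $|\partial_s^lG_1|\le p$ for $l=0,1,2$.

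The conditional density of the new error is

$$\phi_\sigma(t+a)+\delta\chi'(t)-\delta\,\partial_sG_1/\phi(u).$$

Because $|\chi'(t)|\le C\Omega\phi_\sigma(t+a)$, it is positive when $c_0$ is small. It integrates to one, and its mass on $(-\infty,0]$ is $\Phi(a/\sigma)+\delta=\tau$. Its value at zero is $\phi_\sigma(a)$, which depends only on $x$. Finally,

$$|\chi'(t)|\le C\min(\Omega,\Omega^2|t|)\le Ck^{3/4}|t|^{1/2},\qquad|\partial_sG_1|/\phi(u)\le C\min(1,|t|).$$

The Hölder constant, the density at zero, and the coefficient norm thus change by $O(c_0)$. By (C4), the new law belongs to $\mathcal P_1$ for small $c_0$. ∎

*Proof of Corollary 1.* For $q=\lfloor n^{1+a}\rfloor$, apply Theorem 1(i) with $k=\lceil1/a\rceil-1$ and Theorem 1(ii) with $k=\lfloor1/a\rfloor$. Theorem 3 then gives both bounds.

If $\limsup\log q/\log n\le1$, Theorem 1(i) applies for every $k$, and $r_k\to0$. Otherwise, Theorem 1(ii) applies along a subsequence for some $k\ge1$, and $r_k>0$. ∎

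### S6. Proof of Theorem 4

Rescale so that $\omega=1$. Every law in the model with coefficient $b$ satisfies

$$P(y\le x'b\mid x)\ge P(\varepsilon\le0,\ z'\eta\le0\mid x)\ge1/4.$$

Likewise, $P(y\ge x'b\mid x)\ge1/4$. This gives the outer inclusion.

For the inner inclusion, let $T(u)=\Phi^{-1}\{(1+\Phi(u))/2\}$. We first check that $T$ is convex. We have $(\log T')'=TT'-u$, which is positive for $u\le0$. With $\mathsf m=(1-\Phi)/\phi$, we also have $T'=\mathsf m(T)/\mathsf m(u)$. For $u>0$, the function $u\,\mathsf m(u)=\int_0^\infty e^{-r-r^2/(2u^2)}dr$ is increasing, and $T(u)>u$. So $TT'\ge u$ there as well.

With $\lambda_*=T'(0)=e^{\zeta^2/2}/2<1$, convexity gives

$$T(u)\ge\lambda_*u+\zeta,\qquad-T(-u)\le\lambda_*u-\zeta. \tag{S.16}$$

We may assume that $t_0$ is small, since otherwise a large $C$ makes the inner set empty. Take $b\in\mathcal B(\zeta-Ct_0)$, fix $x$, and put $m=x'(b-\beta_0)$ and $p=2t_0f_{\min}$. Let $U$ be uniform on $(-t_0,t_0)$ and independent of $u$, and let $F_1$ be the distribution function of $m+\lambda_*u+U$.

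Because $\lambda_*<1$, the density of $F_1$ is bounded by a constant multiple of $\phi$. Hence $F=(\Phi-pF_1)/(1-p)$ is a distribution function with density $\{1+O(p)\}\phi$. The normal hazard rate is bounded below on the positive half-line, so $\sup|F^{-1}-\Phi^{-1}|=O(p)$.

Given $u$, set $y-x'\beta_0=m+\lambda_*u+U$ with probability $p$. Otherwise, set it to $F^{-1}\{\Phi(u)/2\}$ or $F^{-1}\{(1+\Phi(u))/2\}$ with equal probabilities. Its marginal distribution function is $pF_1+(1-p)F=\Phi$.

By (S.16), for large $C$ the last two values lie on opposite sides of $m+\lambda_*u$, at distance at least $t_0$. The error therefore has conditional median zero and density $f_{\min}$ on $(-t_0,t_0)$. Also, $\|b\|+\lambda_*\le\|\beta_0\|+\sqrt5\,\zeta+1\le C_0$. Thus $b\in\Theta_0(\Pi)$.

Finally, let $\lambda=0$ and $\tilde P\sim_1\Pi$. By (S.1), $\tilde E(z\mid w)=0$. Jensen's inequality and uniqueness of the check loss minimizer force $\eta(\tilde P)=0$. Then $x'\beta(\tilde P)$ is the median of $y$ given $x$, so $\beta(\tilde P)=\beta_0$. ∎
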